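# Inversion Bias of Random Sampling at Every Order and Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling $m$ rows of a matrix $A\in\mathbb R^{n\times d}$ estimates $A^\top A$ without bias, but the inverse of the estimate is biased. Niu, Liao, Ling and Mahoney approximated the mean of $(A^\top S^\top SA+C)^{-1}$ by $(A^\top DA+C)^{-1}$ for a diagonal matrix $D$. Their result needs enough samples for a subspace embedding. Its stated error is $\kappa^{3/2}\log n/\log\log n$, where $\kappa=d_{\rm eff}/m$ for exact leverage score sampling.

We construct deterministic matrices $D_1,D_2,\dots$ that make the same formula accurate to any order. For positive definite $C$, the error of $D_k$ decays geometrically in $k$ for *every* sample size and *every* sampling distribution, and we determine the optimal ratio. For positive semi-definite $C$ and large samples, its worst-case error is $(1+o(1))(k+1)!\,\kappa^{k+1}$. With $k$ suitably chosen, the sample size needed for accuracy $\epsilon$ grows as $\log(1/\epsilon)$ instead of $\epsilon^{-2/3}$. We also show that the diagonal formula has worst-case error $\Theta(\kappa^2+1/m)$, and that no diagonal matrix or deterministic row reweighting can improve on $\kappa^2$.

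## 1 Introduction

Row sampling is among the cheapest ways to compress data in randomized numerical linear algebra (RandNLA). A tall matrix $A$ is replaced by a sketch $SA$ made of $m$ rescaled rows, with $\mathbb E[S^\top S]=I_n$. Applications in regression and second-order optimization then use
$$Q=(A^\top S^\top SA+C)^{-1}$$
for a positive semi-definite (p.s.d.) regularizer $C$. The mean of $Q$ differs from $(A^\top A+C)^{-1}$. This *inversion bias* is the error that remains when many independent sketches are averaged.

For sub-gaussian and certain sparse projections, a scalar factor nearly removes the bias (Dereziński et al., 2021). Under sampling, the bias depends on the individual rows. Niu et al. (2025, Theorem 3.1) describe it through a diagonal matrix that solves a self-consistent equation. Their theorem does not cover sample sizes comparable to the effective dimension, and its sample size grows polynomially with the required accuracy. This paper addresses both limitations, without changing the estimator $Q$.

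### 1.1 Our Contributions

Write $\kappa=\rho_{\max}d_{\rm eff}/m$, with the quantities defined in Section 2.

1. We characterize the mean of $Q$ to arbitrary accuracy by matrices $(A^\top D_kA+C)^{-1}$ (Theorem 3.2). For $C\succ0$, no condition on the sample size or the sampling distribution is needed. For general $C$, the sample size
$$m\gtrsim\rho_{\max}d_{\rm eff}\log\frac{d_{\rm eff}}{\delta\epsilon}$$
suffices for accuracy $\epsilon$ and failure probability $\delta$. The rates in both regimes are sharp for the matrices $D_k$ (Proposition 3.3).
2. We bound the error of the original diagonal formula by an instance-dependent quantity. It is $O(\kappa^2+1/m)$, and it can be $O(1/m)$ even when $m\asymp d$ (Theorem 3.4). We identify the leading error term (Proposition 3.5) and prove an $\Omega(\kappa^2)$ lower bound for all diagonal corrections (Proposition 3.6).

### 1.2 Related Work

**Inversion bias.** The closest result is that of Niu et al. (2025), recalled as Theorem 2.3 below. Niu et al. (2026) extend their analysis to oblique projections, again with error $\kappa^{3/2}\log n/\log\log n$. Liu and Schäfer (2026) change the estimator and cancel Taylor terms by combining several sketches. For row sampling their bounds are powers of $\psi^2\sqrt{d/m}$, where $\psi$ is the sub-gaussian norm of a whitened row and may grow with $d$.

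**Random matrix theory (RMT).** The self-consistent equation is classical in RMT. Louart (2021) gives non-asymptotic bounds for it in terms of the concentration of quadratic forms of a row. Theorem 3.2 needs no such concentration. Theorem 3.4 follows the principle that crossing terms control the deviation from a free model (Tropp, 2018; Bandeira et al., 2023).

**Random media.** Several of our tools come from this area. Viewing an averaged resolvent as a block of a deterministic operator is the augmented space method (Mookerjee, 1973; Arzhnikov and Novokshonov, 1990). Restricting an energy to low-order trial functions underlies variational conductivity bounds (Beran, 1965) and stochastic Galerkin methods (Ghanem and Spanos, 1991). Rossignol (2016) showed that effective resistances concentrate on low Efron–Stein levels when resistances are bounded above and below. Our geometric rate needs an upper bound only on the *mean* of the random matrix. Its proof adapts the hole-filling idea of Widman (1971), with the Efron–Stein level in place of distance.

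### 1.3 Notations and Organization of the Paper

The rows of $A$ are $a_i^\top$. We write $\|\cdot\|$ for Hilbert space and operator norms, $\preceq$ for the p.s.d. order, and $\mathbb E_\zeta$ for expectation given an event $\zeta$. The letters $K,c$ denote positive universal constants whose values may change.

Section 2 fixes the setting, Section 3 states the results, Section 4 applies them to sub-sampled Newton, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries on Random Sampling

Throughout, $A\in\mathbb R^{n\times d}$, $C\succeq0$, and $H=A^\top A+C\succ0$.

**Definition 2.1 (Random sampling).** Draw $i_1,\dots,i_m$ independently from a distribution $\{\pi_i\}_{i=1}^n$ with positive entries. Row $s$ of $S$ is $e_{i_s}^\top/\sqrt{m\pi_{i_s}}$. Set $\hat H=A^\top S^\top SA+C$ and $Q=\hat H^{-1}$.

Let $P=AH^{-1}A^\top$. The leverage scores, effective dimension and approximation factor are
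$$\ell_i=P_{ii},\qquad d_{\rm eff}=\operatorname{tr}P,\qquad \rho_{\max}=\max_i\frac{\ell_i}{\pi_id_{\rm eff}}\ge1 .$$
We put $\kappa=\rho_{\max}d_{\rm eff}/m$ and assume $d_{\rm eff}\ge1$, so that $\kappa\ge1/m$. If $d_{\rm eff}<1$, the results hold with $d_{\rm eff}$ replaced by $1$ in $\kappa$ and in the hypotheses. When $C\succ0$, we also use
$$\chi=1+\|AC^{-1}A^\top\|,\qquad q=\frac{\sqrt\chi-1}{\sqrt\chi+1}.$$
Errors are measured by $\|X\|_H=\|H^{1/2}XH^{1/2}\|$. The symbol $\zeta$ denotes the event $\frac12H\preceq\hat H\preceq\frac32H$.

**Definition 2.2 (Unbiased estimator; Dereziński et al., 2021).** A random matrix $\tilde X$ is an $(\epsilon,\delta)$-unbiased estimator of $X\succ0$ if there is an event $\zeta'$ of probability at least $1-\delta$ on which $0\preceq\tilde X\preceq O(1)X$, and
$$(1+\epsilon)^{-1}X\preceq\mathbb E_{\zeta'}[\tilde X]\preceq(1+\epsilon)X.$$
We take $\epsilon,\delta\in(0,1/2)$.

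The following result is our point of comparison. We do not use it in any proof.

**Theorem 2.3 (As stated by Niu et al., 2025, Theorem 3.1).** *Let $A$ have rank $d$, and let the positive diagonal matrix $D$ solve*
$$D_{ii}=\Big(1+\frac{a_i^\top Ga_i}{m\pi_i}\Big)^{-1},\qquad G=(A^\top DA+C)^{-1}. \tag{1}$$
*Then $Q$ is an $(\epsilon,\delta)$-unbiased estimator of $G$ if $\delta\le m^{-3}$ and*
$$m\ge K\rho_{\max}d_{\rm eff}\Big(\log\frac{d_{\rm eff}}\delta+\Big(\frac{\log n}{\epsilon\log\log n}\Big)^{2/3}\Big). \tag{2}$$

**Remark 2.4 (On Theorem 2.3).** The statement also needs $m\gtrsim1/\epsilon$. Take $A$ to be the all-ones column, $C=0$, and $\pi$ uniform. Then $Q=1/n$ surely, while $D=(1-1/m)I_n$. A term of order $1/m$ does occur in the original proof, and it is dominated by $\kappa^{3/2}$ when $m\le(\rho_{\max}d_{\rm eff})^3$.

Condition (2) leads to the following question.

> *Can a formula of the form $(A^\top DA+C)^{-1}$ describe the mean of $Q$ to high accuracy without a large sample?*

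It can, if $D$ is allowed to record interactions between rows.

## 3 All-order Analysis of Inversion Bias for Random Sampling

Let $\mathcal H_k$ be the span of all $\mathbb R^d$-valued functions that depend on at most $k$ of the draws $i_1,\dots,i_m$.

**Definition 3.1 (Equivalent of order $k$).** Define the symmetric matrix $D_k\in\mathbb R^{n\times n}$ by
$$x^\top D_kx=\min_{g\in\mathcal H_k,\ \mathbb E[g]=0}\ \mathbb E\big[\|S(x+Ag)\|^2+g^\top Cg\big],\qquad x\in\mathbb R^n, \tag{3}$$
and set $G_k=(A^\top D_kA+C)^{-1}$.

A partial minimum of a nonnegative quadratic form is again such a form. Hence $D_k$ is well defined, and $I_n=D_0\succeq D_1\succeq\dots\succeq0$.

The definition involves no random inverse. By convexity, $g$ can be taken symmetric in the draws, which makes it a polynomial of degree at most $k$ in the $n$ sampling counts. So (3) is a deterministic least squares problem with at most $d\binom{n+k}{k}$ unknowns. Its coefficients involve only $A$, $C$ and multinomial moments of order at most $2k+1$.

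**Theorem 3.2 (Inversion bias for random sampling: all-order analysis).** *Let $k\ge0$. The inverse defining $G_k$ exists in each case below.*

*(a) If $C\succ0$, then for every $m\ge1$ and every sampling distribution,*
$$(1-\chi q^k)\,\mathbb E[Q]\ \preceq\ G_k\ \preceq\ \mathbb E[Q].$$

*(b) If $C\succeq0$ and $m\ge K\rho_{\max}d_{\rm eff}\,(k+\log(2d_{\rm eff}))$, then*
$$\|\mathbb E_\zeta[Q]-G_k\|_H\le2\,(k+1)!\,(4\kappa)^{k+1}+e^{-c/\kappa}.$$
*In particular, $Q$ is an $(\epsilon,\delta)$-unbiased estimator of $G_k$ whenever*
$$m\ge K\rho_{\max}d_{\rm eff}\Big(\log\frac{d_{\rm eff}}\delta+(k+1)\,\epsilon^{-1/(k+1)}\Big). \tag{4}$$

*(c) If $C\succ0$ and $m\ge25(k+1)\rho_{\max}d_{\rm eff}$, then*
$$\|\mathbb E[Q]-G_k\|_H\le2\,(k+1)!\,(4\kappa)^{k+1}+\chi e^{-1/(25\kappa)}.$$

*Heuristic derivation of Theorem 3.2.* The following is only motivation; the proof is in Appendix B. Since $u^\top Qu=\max_h(2u^\top h-h^\top\hat Hh)$, the mean of $Q$ is a maximum over all functions $h$ of the sample. The matrix $G_k$ arises when $h$ is restricted to $\mathcal H_k$.

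For $k=1$, write $g=\sum_s\gamma_{i_s}$ with $\sum_i\pi_i\gamma_i=0$. The objective in (3) becomes
$$\sum_i\Big[(x_i+a_i^\top\gamma_i)^2+m\pi_i\,\gamma_i^\top\big(H-A^\top A/m\big)\gamma_i\Big].$$
If the constraint and the term $A^\top A/m$ are ignored, the rows decouple and the minimum is $\sum_ix_i^2/(1+\ell_i/(m\pi_i))$. This is the first fixed-point iterate of (1). Each further level lets one more draw interact, which should gain a factor of order $\kappa$. ∎

By part (a), any $k\ge\frac12\sqrt\chi\log(\chi/\epsilon)$ gives relative error $\epsilon$, whatever $n$, $d$, $m$ and $\pi$ are. Condition (4) is already weaker than (2) at $k=1$. At $k=\lceil\log(1/\epsilon)\rceil$ it reads
$$m\ge K\rho_{\max}d_{\rm eff}\log\frac{d_{\rm eff}}{\delta\epsilon}.$$
The factor $\log d_{\rm eff}$ cannot be dropped for $C=0$, by the coupon collector bound for $A=I_d$. For $C\succ0$, part (c) replaces it with $\log\chi$ and needs no conditioning.

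The next result, proved in Appendix E, shows that these rates are exact.

**Proposition 3.3 (Sharpness of Theorem 3.2).**

*(a) For every $\chi>1$ there is a sequence of instances with this value of $\chi$ such that $\|\mathbb E[Q]\|_H\to\sqrt\chi$ and, for every $k$,*
$$\liminf\|\mathbb E[Q]-G_k\|_H\ge q^{k+1}.$$

*(b) For fixed $k$ and $\kappa\log(2d_{\rm eff})\to0$,*
$$\|\mathbb E_\zeta[Q]-G_k\|_H\le(1+o(1))\,(k+1)!\,\kappa^{k+1}.$$
*Equality holds for $A=I_d$, $C=0$ and uniform sampling, as $d\to\infty$.*

We now return to the diagonal matrix in (1). Its accuracy is governed by the entrywise cube of $P$. Define
$$T=\Big(\frac{P_{ij}^3}{m^2\pi_i\pi_j}\Big)_{i,j},\qquad\tau=\|T\|,\qquad\theta=\max_{v^\top Hv=1}\sum_i\frac{(a_i^\top v)^4}{m\pi_i},\qquad\varepsilon_*=\tau+\kappa^2\theta+\frac1m .$$
Lemma A.4 shows that $\theta^2\le\tau\le\kappa^2$. Thus $\varepsilon_*\le2\kappa^2+1/m$ when $\kappa\le1$.

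**Theorem 3.4 (Accuracy of the diagonal equivalent).** *Let $m\ge2$. In each case below, (1) has a unique positive solution.*

*(a) If $m\ge K\rho_{\max}d_{\rm eff}\log m$, then $\|\mathbb E_\zeta[Q]-G\|_H\le K\varepsilon_*$. In particular, $Q$ is an $(\epsilon,\delta)$-unbiased estimator of $G$ if $\delta\le m^{-3}$ and*
$$m\ge K\rho_{\max}d_{\rm eff}\big(\log(d_{\rm eff}/\delta)+\epsilon^{-1/2}\big)+K/\epsilon .$$

*(b) If $C\succ0$, then $\|\mathbb E[Q]-G\|_H\le4\chi^8(1+\kappa)\,\varepsilon_*$, with no further condition on $m$.*

The proof is in Appendix C. The bound can be far below $\kappa^2$. For instance, let the rows of $A$ be all the sign vectors, sampled uniformly. Then $\tau\le3d/m^2$ and $\theta\le3/m$ (Appendix E), so $\varepsilon_*=O(1/m)$ as soon as $m\gtrsim d$.

The next two results, proved in Appendix D, identify what the diagonal formula misses.

**Proposition 3.5 (Leading correction).** *If $m\ge K\rho_{\max}d_{\rm eff}\log(2d_{\rm eff})$, then*
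$$\big\|\mathbb E_\zeta[Q]-\big(A^\top(D-T+P/m)A+C\big)^{-1}\big\|_H\le K(\kappa^3+\kappa/m).$$

**Proposition 3.6 (Lower bound for diagonal corrections).** *For every $d\ge3$ there is $A\in\mathbb R^{(d+1)\times d}$ with the following property. Take $C=0$, $\pi_i=\ell_i/d$, $m\ge Kd\log d$, $\delta\le m^{-3}$ and $\epsilon\le c(d/m)^2$. Then:*

*(a) $Q$ is not an $(\epsilon,\delta)$-unbiased estimator of $(A^\top D'A)^{-1}$ for any diagonal $D'$.*

*(b) $(A^\top F^{1/2}S^\top SF^{1/2}A)^{-1}$ is not an $(\epsilon,\delta)$-unbiased estimator of $(A^\top A)^{-1}$ for any deterministic positive diagonal $F$.*

Here $K$ may depend on the $O(1)$ constant in Definition 2.2. Together with the term $P/m$ in Proposition 3.5, this shows that the worst-case error of $G$ has order exactly $\kappa^2+1/m$. It also shows that the off-diagonal entries of $D_k$ are necessary.

Finally, the reweighting proposed by Niu et al. (2025, Proposition 3.2) inherits the bound of Theorem 3.4.

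**Corollary 3.7 (Debiasing).** *Let $F_{ii}=(1-\ell_i/(m\pi_i))^{-1}$, $\check S=SF^{1/2}$ and $\check Q=(A^\top\check S^\top\check SA+C)^{-1}$. Suppose $m\ge2$ and $m\ge K\rho_{\max}d_{\rm eff}\log m$. Then there is an event $\check\zeta$ of probability at least $1-e^{-c/\kappa}$ on which $\check Q\preceq2H^{-1}$, and*
$$\|\mathbb E_{\check\zeta}[\check Q]-H^{-1}\|_H\le K\varepsilon_*.$$

## 4 Application to Averaged De-biased Sub-sampled Newton

Consider a quadratic objective with Hessian $H$ and minimizer $\beta^*$. At each step, $N$ workers draw fresh independent sketches, and their de-biased Newton directions are averaged:
$$\beta_{t+1}=\beta_t-\frac1N\sum_{j=1}^N\check Q_{t,j}\,H(\beta_t-\beta^*).$$

**Corollary 4.1 (Convergence).** *Under the hypotheses of Corollary 3.7, given $\beta_t$ and the events $\check\zeta$ of the $N$ current sketches,*
$$\mathbb E\|H^{1/2}(\beta_{t+1}-\beta^*)\|^2\le K\Big(\frac\kappa N+\varepsilon_*^2\Big)\|H^{1/2}(\beta_t-\beta^*)\|^2 .$$

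With enough workers the contraction factor is $O(\kappa^4+m^{-2})$. The earlier bias bound gives $O(\kappa^3(\log n/\log\log n)^2+m^{-2})$. Both corollaries are proved in Appendix F.

## 5 Conclusions and Perspectives

The mean of a sampled inverse is described to any accuracy by interactions among a number of draws that does not depend on the dimensions. With a positive definite regularizer this holds at every sample size. Diagonal descriptions stop at order $\kappa^2$.

The matrices $D_k$ characterize the bias, but they are not a fast algorithm, since solving (3) directly takes $n^{O(k)}\operatorname{poly}(d)$ operations. Our proofs also use the independence of the draws, so dependent schemes such as volume sampling are not covered.

# Supplementary Material

## A Useful Lemmas

Replacing $(A,C)$ by $(AH^{-1/2},H^{-1/2}CH^{-1/2})$ leaves $P,D,D_k,T,\theta,\chi$ and $\zeta$ unchanged. **We therefore assume $H=I$.** Put
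$$\Sigma=A^\top A\preceq I,\quad y_s=\frac{a_{i_s}}{\sqrt{m\pi_{i_s}}},\quad Y_s=y_sy_s^\top,\quad X_s=Y_s-\frac\Sigma m,\quad\Delta=\sum_sX_s=\hat H-I.$$
Let $\nu$ be $m$ times the law of $y_1$. Then
$$\|y_s\|^2\le\kappa,\qquad\int yy^\top d\nu=\Sigma,\qquad\|X_s\|\le\kappa,\qquad m\,\mathbb E[X_s^2]\preceq\kappa\Sigma. \tag{5}$$

**Lemma A.1 (Subspace embedding).** *If $\kappa\le1/9$, then $\delta_0:=\Pr(\zeta^c)\le16d_{\rm eff}\,e^{-1/(10\kappa)}$.*

*Proof.* We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.3.1). For independent centered symmetric $X_s$ with $\|X_s\|\le L$ and $\sum_s\mathbb E[X_s^2]\preceq V$, and for $t\ge\|V\|^{1/2}+L/3$, it states that
$$\Pr\Big(\Big\|\sum_sX_s\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).$$
Take $t=1/2$, $L=\kappa$ and $V=\kappa\Sigma'$, where $\Sigma'$ is $\Sigma$ with its top eigenvalue raised to $1$. Then $\|V\|=\kappa$ and $\operatorname{tr}\Sigma'\le2d_{\rm eff}$. ∎

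Let $\mathcal H$ be the finite-dimensional space of all $\mathbb R^d$-valued functions of the sample, with $\langle f,g\rangle=\mathbb E[f^\top g]$. We identify a vector $u$ with a constant function.

Let $\mathsf E_s$ average over draw $s$, and put $\mathsf E_s^\perp=1-\mathsf E_s$. For $\mathcal I\subseteq\{1,\dots,m\}$, the projections
$$\Pi_{\mathcal I}=\prod_{s\in\mathcal I}\mathsf E_s^\perp\prod_{s\notin\mathcal I}\mathsf E_s$$
are mutually orthogonal and sum to the identity (Efron and Stein, 1981). The *level $j$ component* of $f$ is $f_j=\sum_{|\mathcal I|=j}\Pi_{\mathcal I}f$. The space $\mathcal H_k$ is the sum of levels $0,\dots,k$.

Random matrices act on $\mathcal H$ by multiplication. We write $M=I+\Delta$ for the operator given by $\hat H$, and $M_k$, $\Delta_k$ for the compressions of $M$, $\Delta$ to $\mathcal H_k$.

**Lemma A.2 (Variational formula).** *If $M_k\succ0$, then $G_k$ exists and $u^\top G_ku=\langle u,M_k^{-1}u\rangle$. If $C\succ0$ and $f=Qu$, then*
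$$u^\top(\mathbb E[Q]-G_k)u=\min_{h\in\mathcal H_k}\langle f-h,M(f-h)\rangle. \tag{6}$$

*Proof.* We have $\langle u,M_k^{-1}u\rangle=\max_{h\in\mathcal H_k}(2\langle u,h\rangle-\langle h,Mh\rangle)$. Write $h=v+g$ with $v=\mathbb E[h]$. By (3) with $x=Av$, the minimum of $\langle h,Mh\rangle$ over $g$ is $v^\top(A^\top D_kA+C)v$, and this is positive for $v\neq0$. Maximizing over $v$ gives the first claim. For (6), expand the right side using $Mf=u$ and $\langle u,f\rangle=u^\top\mathbb E[Q]u$. ∎

**Lemma A.3 (Tridiagonal structure).** *We have $\Delta=\mathsf B+\mathsf B^*+\mathsf N$, where $\mathsf B=\sum_sX_s\mathsf E_s$ and $\mathsf N=\sum_s\mathsf E_s^\perp X_s\mathsf E_s^\perp$. The operator $\mathsf B$ maps level $j-1$ to level $j$ with norm at most $\sqrt{j\kappa}$. The operator $\mathsf N$ preserves level $j$ and has norm at most $j\kappa$ there.*

*Proof.* The decomposition and the action on levels hold because $\mathsf E_sX_s\mathsf E_s=0$ and $X_s$ commutes with $\mathsf E_t$ for $t\ne s$.

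For $f$ at level $j-1$ and $|\mathcal I|=j$, we have $\Pi_{\mathcal I}\mathsf Bf=\sum_{s\in\mathcal I}X_s\Pi_{\mathcal I\setminus s}f$. Cauchy–Schwarz, independence and (5) give
$$\|\mathsf Bf\|^2\le j\sum_{|\mathcal I'|=j-1}\ \sum_{s\notin\mathcal I'}\|X_s\Pi_{\mathcal I'}f\|^2\le j\kappa\|f\|^2 .$$
The operator $\mathsf N$ is self-adjoint, and for $f$ at level $j$,
$$|\langle f,\mathsf Nf\rangle|\le\kappa\sum_s\|\mathsf E_s^\perp f\|^2=j\kappa\|f\|^2. \qquad∎$$

**Lemma A.4 (Cubic kernels).** *We have $\tau=\max_{\|W\|_F=1}\int\langle W,y^{\otimes3}\rangle^2d\nu$ and $\theta^2\le\tau\le\kappa^2$. For matrices $R_1,R_2,R_3$ and functions $\phi,\psi$ with values in a Hilbert space,*
$$\Big|\iint\langle\phi(y),\psi(z)\rangle\prod_{l=1}^3(y^\top R_lz)\,d\nu(y)\,d\nu(z)\Big|\le\tau\prod_{l=1}^3\|R_l\|\cdot\|\phi\|_{L^2(\nu)}\|\psi\|_{L^2(\nu)} .$$

*Proof.* The matrix $T$ is the Gram matrix of the vectors $a_i^{\otimes3}/(m\pi_i)$. Hence $\tau=\|\int(yy^\top)^{\otimes3}d\nu\|$, which is the first claim. The bound $\tau\le\kappa^2$ follows from $(yy^\top)^{\otimes3}\preceq\kappa^2\,yy^\top\otimes I\otimes I$. For a unit vector $v$,
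$$\Big(\int(v^\top y)^4d\nu\Big)^2\le\int(v^\top y)^2d\nu\int(v^\top y)^6d\nu\le\tau,$$
so $\theta^2\le\tau$.

For scalar $\phi$, duality gives $\|\int\phi\,y^{\otimes3}d\nu\|\le\sqrt\tau\|\phi\|_{L^2(\nu)}$. The double integral pairs two such tensors through $R_1\otimes R_2\otimes R_3$, which proves the scalar case. In general, sum over coordinates and apply Cauchy–Schwarz. ∎

For $X\succeq0$, define
$$\Phi(X)=\Big(C+\int\frac{yy^\top}{1+y^\top Xy}\,d\nu\Big)^{-1}.$$
Equation (1) says that $G=\Phi(G)$. The map $\Phi$ is increasing, and $I\preceq\Phi(X)\preceq(1+\kappa\|X\|)I$. If $C\succ0$, then also $\Phi(X)\preceq\chi I$.

**Lemma A.5 (Stability).** *If $C\succ0$ or $\kappa<1$, then $\Phi$ has a unique fixed point $G$, with $\|G\|\le\chi$ or $\|G\|\le(1-\kappa)^{-1}$ respectively. For all $X\succeq0$,*
$$\|X-G\|\le\|G\|\,(1+\kappa\|G\|)\,\|X-\Phi(X)\|.$$

*Proof.* The iterates of $\Phi$ from $0$ increase and obey the stated norm bound. They therefore converge to a fixed point $G\succeq I$.

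Let $t$ be minimal with $(1-t)G\preceq X\preceq(1+t)G$, and put $\omega=\kappa\|G\|/(1+\kappa\|G\|)$. The ratio $(1+y^\top Xy)/(1+y^\top Gy)$ lies in $[1-\omega t,1+\omega t]$. Hence
$$(1-\omega t)G\preceq\Phi(X)\preceq(1+\omega t)G.$$
Since $G\succeq I$, minimality gives $t\le\omega t+\|X-\Phi(X)\|$. This proves the inequality, and uniqueness follows from it. ∎

## B Proof of Theorem 3.2

Fix a unit vector $u\in\mathbb R^d$.

### B.1 Proof of Part (a)

The inequality $G_k\preceq\mathbb E[Q]$ follows from (6). For the other inequality, we split the energy of $f=Qu$ by level and show that its tail decays geometrically.

**Step 1: splitting the energy.** For fixed $s$, the maps $g\mapsto\mathsf E_sg_j+\mathsf E_s^\perp g_{j+1}$, $j\ge0$, are the level projections with respect to the draws other than $s$. They are mutually orthogonal, sum to the identity, and commute with $Y_s^{1/2}$. Define
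$$\mathsf L_jg=\big(Y_s^{1/2}(\mathsf E_sg_j+\mathsf E_s^\perp g_{j+1})\big)_{s=1}^m\in\mathcal H^m .$$
Since $M=C+\sum_sY_s$, we obtain
$$\langle g,Mh\rangle=\sum_{j\ge0}\big(\langle g_j,Ch_j\rangle+\langle\mathsf L_jg,\mathsf L_jh\rangle\big). \tag{7}$$

Write $w_j=\mathsf L_jf=p_j+p_j'$, where $p_j=(Y_s^{1/2}\mathsf E_sf_j)_s$ and $p_j'=(Y_s^{1/2}\mathsf E_s^\perp f_{j+1})_s$. Set
$$c_j=\langle f_j,Cf_j\rangle,\qquad\mathcal E_k=\sum_{j\ge k}(c_j+\|w_j\|^2).$$
By (7), $\mathcal E_0=\langle f,Mf\rangle=u^\top\mathbb E[Q]u$. The function $\mathsf E_sf_j$ is independent of $Y_s$, and $\Sigma\preceq(\chi-1)C$. Therefore
$$\|p_j\|^2=\frac1m\sum_s\|\mathsf E_s\Sigma^{1/2}f_j\|^2\le\langle f_j,\Sigma f_j\rangle\le(\chi-1)c_j . \tag{8}$$

**Step 2: decay of the tail.** Let $g=\sum_{j>k}f_j$. Then $\mathsf L_jg$ equals $0$ for $j<k$, equals $p_k'$ for $j=k$, and equals $w_j$ for $j>k$. Since $\langle g,Mf\rangle=\langle g,u\rangle=0$, equation (7) yields
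$$\mathcal E_{k+1}=-\langle p_k',w_k\rangle=\langle p_k,w_k\rangle-\|w_k\|^2 . \tag{9}$$
Put $\mu=(\sqrt\chi-1)/2$, so that $\chi-1=4\mu(\mu+1)$. By (8),
$$\langle p_k,w_k\rangle\le2\sqrt{\mu(\mu+1)c_k}\,\|w_k\|\le\mu c_k+(\mu+1)\|w_k\|^2 .$$
Thus $\mathcal E_{k+1}\le\mu(c_k+\|w_k\|^2)=\mu(\mathcal E_k-\mathcal E_{k+1})$. This holds for every $k$, and $\mu/(\mu+1)=q$. Hence $\mathcal E_k\le q^k\mathcal E_0$.

**Step 3: the truncation error.** By (7) and (9),
$$\langle g,Mg\rangle=\mathcal E_{k+1}+\|p_k'\|^2=-\langle p_k',p_k\rangle .$$
Because $\mathcal E_{k+1}\ge0$, this forces $\|p_k'\|\le\|p_k\|$. Consequently
$$\langle g,Mg\rangle\le\|p_k\|^2\le(\chi-1)\mathcal E_k\le\chi q^k\,u^\top\mathbb E[Q]u .$$
Taking $h=f-g$ in (6) proves part (a). ∎

### B.2 Proof of Parts (b) and (c)

Let $J=\lfloor1/(25\kappa)\rfloor$. In both parts $J\ge k+1$. Lemma A.3 gives
$$\|\Delta_J\|\le2\sqrt{J\kappa}+J\kappa\le\tfrac12 .$$
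So every compression of $M_J$ is bounded below by $1/2$.

**Step 1: the residual.** For $l\le J$, let $h=M_l^{-1}u$. Then $\|h_0\|\le2$. For $1\le j\le l$, let $M_{[j,l]}$ be the compression of $M$ to levels $j,\dots,l$. Projecting $M_lh=u$ onto these levels gives
$$M_{[j,l]}(h_j+\dots+h_l)=-\mathsf Bh_{j-1}. \tag{10}$$
Hence $\|h_j\|\le2\sqrt{j\kappa}\,\|h_{j-1}\|$. The residual $r=Mh-u=\mathsf Bh_l$ lies at level $l+1$, and
$$\|r\|^2\le(l+1)!\,(4\kappa)^{l+1}. \tag{11}$$

Let $\tilde M$ be $M_J$ (if $l<J$) or $M$ (if $C\succ0$). Then $\tilde M^{-1}u=h-\tilde M^{-1}r$ and $\langle h,r\rangle=0$. With Lemma A.2 this gives
$$\langle u,\tilde M^{-1}u\rangle-u^\top G_lu=\langle r,\tilde M^{-1}r\rangle . \tag{12}$$
Taking $l=k$ and $\tilde M=M_J$, we obtain
$$0\preceq G_J-G_k\preceq2\,(k+1)!\,(4\kappa)^{k+1}I. \tag{13}$$

**Step 2: part (c).** Take $l=J$ and $\tilde M=M\succeq\chi^{-1}I$ in (12). By (11),
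$$\|\mathbb E[Q]-G_J\|\le\chi\big(4(J+1)\kappa\big)^{J+1}\le\chi(8/25)^{J+1}\le\chi e^{-1/(25\kappa)} .$$
Together with (13), this proves (c).

**Step 3: part (b).** Let $p(x)=\sum_{j=0}^J(-x)^j$. On $[-1/2,1/2]$ we have $|p(x)|\le2$ and $|p(x)-(1+x)^{-1}|\le2^{-J}$. Since $\Delta^ju\in\mathcal H_j$, we have $p(\Delta)u=p(\Delta_J)u$, and this function has norm at most $2$ in $\mathcal H$. It follows that
$$
\begin{aligned}
|u^\top G_Ju-\mathbb E[u^\top p(\Delta)u]|&\le2^{-J}, &\qquad |\mathbb E[\mathbf 1_{\zeta^c}u^\top p(\Delta)u]|&\le2\sqrt{\delta_0},\\
|\mathbb E[\mathbf 1_\zeta u^\top(Q-p(\Delta))u]|&\le2^{-J}, &\qquad \|\mathbb E_\zeta[Q]-\mathbb E[\mathbf 1_\zeta Q]\|&\le2\delta_0 .
\end{aligned}
$$
For $K$ large, Lemma A.1 gives $\delta_0\le e^{-1/(20\kappa)}$. Adding the four bounds,
$$\|\mathbb E_\zeta[Q]-G_J\|\le2^{1-J}+4\sqrt{\delta_0}\le e^{-c/\kappa}.$$
With (13), this is the error bound in (b).

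Now assume (4). Then $\delta_0\le\delta$, and the first error term is at most $8\epsilon/K$. Since $(k+1)\epsilon^{-1/(k+1)}\ge\log(1/\epsilon)$, the second is at most $\epsilon^{cK}$. The total is at most $\epsilon/2$ for large $K$. Finally $G_k\succeq I$, and $Q\preceq2I$ on $\zeta$. So Definition 2.2 is satisfied. ∎

## C Proof of Theorem 3.4

Set $\lambda=1/m$ in case (a) and $\lambda=0$ in case (b). For $j=0,1,2$, define
$$Q_j=\Big(C+\lambda I+\sum_{s\le m-j}Y_s\Big)^{-1},\qquad\bar Q=\mathbb E[Q_1].$$
Note that $Q_0\preceq Q_1\preceq Q_2$. We first fix $\beta\ge1$ with $\mathbb E\|Q_2\|^4\le\beta^4$.

- In case (b), take $\beta=\chi$.
- In case (a), Lemma A.1 and $d_{\rm eff}\le\kappa m$ give $\delta_0\le m^{-4}$. On $\zeta$ we have $Q_2^{-1}\succeq(1/2-2\kappa)I\succeq I/4$, and always $\|Q_2\|\le m$. So $\beta=5$ works. Moreover $\|\mathbb E_\zeta[Q]-\mathbb E[Q_0]\|\le4/m+(m+2)\delta_0=O(1/m)$.

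By Sherman–Morrison,
$$0\preceq\bar Q-\mathbb E[Q_0]\preceq\mathbb E[Q_1\Sigma Q_1]/m\preceq(\beta^2/m)I. \tag{14}$$
With $h(y)=(1+y^\top Q_1y)^{-1}$, the same formula and exchangeability give
$$I=\mathbb E[Q_0](C+\lambda I)+\int\mathbb E[h(y)Q_1]\,yy^\top d\nu .$$
Therefore $I-\bar Q\,\Phi(\bar Q)^{-1}=Z_1+Z_2+Z_3$, where
$$
\begin{aligned}
Z_1&=(\mathbb E[Q_0]-\bar Q)C+\lambda\mathbb E[Q_0],\\
Z_2&=\bar Q\int\Big(\mathbb E[h(y)]-\frac1{1+y^\top\bar Qy}\Big)yy^\top d\nu,\\
Z_3&=\int\mathbb E[(Q_1-\bar Q)h(y)]\,yy^\top d\nu .
\end{aligned}
$$
By (14), $\|Z_1\|\le2\beta^2/m$.

**The term $Z_2$.** For a random variable $x\ge0$ with mean $\bar x$,
$$\mathbb E\frac1{1+x}-\frac1{1+\bar x}=\mathbb E\frac{(x-\bar x)^2}{(1+x)(1+\bar x)^2}\in[0,\operatorname{Var}x].$$
The Efron–Stein inequality states that $\operatorname{Var}x\le\sum_s\mathbb E(x-x^{(s)})^2$ whenever $x^{(s)}$ does not depend on draw $s$. Apply it to $x=y^\top Q_1y$, with $x^{(s)}$ obtained by deleting draw $s$. This gives
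$$\operatorname{Var}(y^\top Q_1y)\le\mathbb E\int(y^\top Q_2z)^4d\nu(z)\le\beta^4\kappa^2\theta . \tag{15}$$
Hence $\|Z_2\|\le\beta^5\kappa^2\theta$.

**The term $Z_3$.** For unit vectors $u,v$,
$$u^\top Z_3v=\int\operatorname{Cov}\big(u^\top Q_1y,\,h(y)\big)\,y^\top v\,d\nu(y).$$
Expand the covariance into $m-1$ products of martingale differences (cf. Chatterjee, 2008). In the $s$-th product, represent the two conditional expectations using independent copies of the draws after $s$. That product then has expectation
$$\mathbb E\operatorname{Cov}_z\Big(u^\top(R^{-1}+zz^\top)^{-1}y,\ \ \frac1{1+y^\top(R'^{-1}+zz^\top)^{-1}y}\Big). \tag{16}$$
Here $z$ has law $\nu/m$ and is independent of $(R,R')$. Each of $R,R'$ has the law of $Q_2$, and neither depends on $y$.

Fix $R,R'$ and define
$$\phi(z)=\frac{u^\top Rz}{1+z^\top Rz},\quad\alpha(y)=\frac1{1+y^\top R'y},\quad w(y)=\sqrt{\alpha(y)}\,R'^{1/2}y,\quad\varrho=w(y)^\top w(z).$$
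Then $\|\phi\|_{L^2(\nu)}\le\|R\|$ and $\|w(y)\|^2=1-\alpha(y)$. Up to terms that do not depend on $z$, the two arguments in (16) are
$$-\phi(z)\,z^\top Ry\qquad\text{and}\qquad\Gamma(y,z)=\frac{\alpha(y)\varrho^2}{1-\varrho^2}.$$
So $m$ times their covariance in $z$ equals
$$-\int\phi(z)(z^\top Ry)\Gamma(y,z)\,d\nu(z)+\frac1m\int\phi(z)\,z^\top Ry\,d\nu(z)\int\Gamma(y,z)\,d\nu(z). \tag{17}$$
We integrate each term against $y^\top v\,d\nu(y)$.

For the first term, let $\Psi(y)=\sqrt{\alpha(y)}\,(w(y)^{\otimes2l})_{l\ge0}$. Summing geometric series gives $\|\Psi(y)\|^2=1/(2-\alpha(y))\le1$ and
$$\Gamma(y,z)=\alpha(y)^{3/2}\alpha(z)^{1/2}(y^\top R'z)^2\langle\Psi(y),\Psi(z)\rangle .$$
Lemma A.4 then bounds the contribution of the first term by $\tau\|R\|^2\|R'\|^2$.

For the second term, $\varrho^2\le1-\alpha(y)$ implies $0\le\Gamma\le\varrho^2$. Thus
$$0\le\int\Gamma(y,z)\,d\nu(z)\le\alpha(y)\|R'y\|^2\le\|R'\|.$$
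Also $\|\int\phi(z)z\,d\nu\|\le\|R\|$. By Cauchy–Schwarz and (5), the second term contributes at most $\|R\|^2\|R'\|/m$.

Summing over $s$ and applying Hölder's inequality, we get $\|Z_3\|\le\beta^4\tau+\beta^3/m$.

**Conclusion.** The three bounds give
$$\|\Phi(\bar Q)-\bar Q\|\le3\beta^5\varepsilon_*\|\Phi(\bar Q)\|. \tag{18}$$
The norms $\|\Phi(\bar Q)\|$ and $\|G\|$ are at most $2$ in case (a) and at most $\chi$ in case (b). Lemma A.5 and (14) now give both error bounds.

For the last claim in (a), the condition $\delta\le m^{-3}$ ensures the hypothesis $m\ge K\rho_{\max}d_{\rm eff}\log m$. The claim then follows from $\varepsilon_*\le2\kappa^2+1/m$, Lemma A.1 and $G\succeq I$. ∎

## D Proofs of Propositions 3.5 and 3.6

### D.1 Proof of Proposition 3.5

Theorem 3.2(b) gives $\mathbb E_\zeta[Q]=G_2+O(\kappa^3)$. By Lemma A.2, $G_2$ is the level-zero block of $\sum_j(-\Delta_2)^j$, and $\|\Delta_2\|=O(\sqrt\kappa)$. The terms with $j\ge6$ therefore sum to $O(\kappa^3)$.

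A product of five factors from $\{\mathsf B,\mathsf B^*,\mathsf N\}$ that returns to level zero contains $\mathsf N$, so it is also $O(\kappa^3)$. A product of at most four factors that returns to level zero never passes level two. Hence
$$\mathbb E_\zeta[Q]=I+\mathbb E[\Delta^2]-\mathbb E[\Delta^3]+\mathbb E[\Delta^4]+O(\kappa^3).$$

Put $V=\mathbb E[\Delta^2]=m\mathbb E[X_1^2]$. Independence gives $\mathbb E[\Delta^3]=m\mathbb E[X_1^3]$ and
$$\mathbb E[\Delta^4]=m\mathbb E[X_1^4]+\Big(1-\frac1m\Big)\big(V^2+m\mathbb E[X_1VX_1]+m^2\mathbb E[X_1X_2X_1X_2]\big).$$

Let $Z=\Sigma/m$. For a fixed matrix $R$ we have $\mathbb E[X_1RX_1]=\mathbb E[Y_1RY_1]-ZRZ$ and $\|m\mathbb E[Y_1RY_1]\|\le\kappa\|R\|$. Using this identity twice,
$$m^2\mathbb E[X_1X_2X_1X_2]=A^\top TA-m^2\mathbb E[Y_1ZY_1]Z-m^2Z\,\mathbb E[X_2ZX_2], \tag{19}$$
since $m^2\mathbb E[Y_1Y_2Y_1Y_2]=A^\top TA$. The last two terms of (19) are $O(\kappa/m)$. As $\|m\mathbb E[X_1^4]\|\le\kappa^3$ and $1/m\le\kappa$, inverting the expansion gives
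$$(\mathbb E_\zeta[Q])^{-1}=I-V+m\mathbb E[X_1^3]-m\mathbb E[X_1VX_1]-m^2\mathbb E[X_1X_2X_1X_2]+O(\kappa^3). \tag{20}$$

Let $\Lambda=\int\|y\|^2yy^\top d\nu$, so that $V=\Lambda-\Sigma^2/m$. Substituting $X_1=Y_1-Z$ turns the right side of (20) into
$$I-\Lambda+\int(\|y\|^4-y^\top\Lambda y)\,yy^\top d\nu+\frac{\Sigma^2}m-A^\top TA+O(\kappa^3+\kappa/m).$$
On the other hand, $G=\Phi(G)$ and $\|G\|\le2$ give first $G=I+O(\kappa)$ and then $G=I+\Lambda+O(\kappa^2)$. Substituting once more,
$$G^{-1}=I-\Lambda+\int(\|y\|^4-y^\top\Lambda y)\,yy^\top d\nu+O(\kappa^3).$$
Since $\Sigma^2=A^\top PA$, we obtain
$$(\mathbb E_\zeta[Q])^{-1}=A^\top(D-T+P/m)A+C+O(\kappa^3+\kappa/m).$$
Both sides are $I+O(\kappa)$, so inverting proves the claim. ∎

### D.2 Proof of Proposition 3.6

We begin with two facts that hold for any normalized instance with $C=0$ satisfying the hypothesis of Proposition 3.5.

First, $Z=I/m$ and $I=\int yy^\top d\nu$. So every explicit term in (19) and (20), except $A^\top TA$, has the form $\int\varphi(y)yy^\top d\nu$ for a scalar function $\varphi$. Thus
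$$(\mathbb E_\zeta[Q])^{-1}=A^\top(D''-T)A+O(\kappa^3)\quad\text{for some diagonal }D''. \tag{21}$$

Second, suppose $Q$ is an $(\epsilon,\delta)$-unbiased estimator of $X$ on an event $\zeta'$, with $\delta\le m^{-3}$ and $\epsilon$ small. Both $\zeta$ and $\zeta'$ fail with probability $O(\kappa^3)$, so
$$\|\mathbb E_{\zeta'}[Q]-\mathbb E_\zeta[Q]\|=O(\kappa^3(1+\|X\|)).$$
Since $X\preceq2\mathbb E_{\zeta'}[Q]$, we get $\|X\|=O(1)$. As $\mathbb E_\zeta[Q]\succeq\frac23I$, it follows that
$$\|X^{-1}-(\mathbb E_\zeta[Q])^{-1}\|=O(\epsilon+\kappa^3). \tag{22}$$

**The example.** In $\mathbb R^{d+1}$, define
$$v=\frac{(1,2,1,2,0,\dots,0)}{\sqrt{10}},\quad b=\frac{(2,-1,0,\dots,0)}{\sqrt5},\quad b'=\frac{(0,0,2,-1,0,\dots,0)}{\sqrt5}.$$
Let the columns of $A$ be an orthonormal basis of $v^\perp$. Then $P=I-vv^\top$, $\kappa=d/m$ and $m\pi_i=\ell_i/\kappa$. For $i\ne j$ we have $T_{ij}=-\kappa^2w_iw_j$, where $w_i=v_i^3/(1-v_i^2)$.

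Put $\mathcal L(X)=b^\top AXA^\top b'$, so that $|\mathcal L(X)|\le\|X\|$. The vectors $b,b'$ lie in $v^\perp$ and have disjoint supports. Hence $\mathcal L(A^\top D'A)=0$ for every diagonal $D'$. In contrast,
$$\mathcal L(A^\top TA)=-\kappa^2(b^\top w)(b'^\top w)=-\frac{\kappa^2}{5000}\Big(\frac2{0.9}-\frac8{0.6}\Big)^2=-\frac2{81}\kappa^2 .$$

**Part (a).** Suppose $Q$ were an $(\epsilon,\delta)$-unbiased estimator of $(A^\top D'A)^{-1}$. Applying $\mathcal L$ to (21) and (22) gives $\frac2{81}\kappa^2=O(\epsilon+\kappa^3)$. This is false when $c$ is small and $K$ is large.

**Part (b).** Suppose some $F$ worked. The reweighted estimator is the ordinary one for $F^{1/2}A$, whose Gram matrix is $H_F=A^\top FA$. Its leverage scores are at most $1$, and $m\pi_i\ge0.6/\kappa$. So its parameter $\kappa_F$ is at most $2\kappa$, and (20)–(22) apply after normalizing by $H_F$. In those coordinates the target is $H_F$. Hence (20) and (22) give $H_F=I+O(\kappa)$.

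The rows $a_1,\dots,a_4$ are orthogonal to all other rows. The Gram matrix of the four matrices $a_ia_i^\top$ is
$$(P_{ij}^2)_{i,j\le4}\succeq\operatorname{diag}(1-2v_i^2)_{i\le4}\succeq I/5 .$$
Therefore $F_{ii}=1+O(\kappa)$ for $i\le4$. Let $T_F$ be the matrix $T$ associated with $F^{1/2}A$. The leading $4\times4$ block of $F^{1/2}T_FF^{1/2}$ then agrees with that of $T$ up to $O(\kappa^3)$.

Undo the normalization in (21) and (22), apply $\mathcal L$, and use $\mathcal L(A^\top A)=0$. This gives the same contradiction as in part (a). ∎

## E Proof of Proposition 3.3

### E.1 Proof of Part (a)

Let the rows of $A$, before normalization, be the $n=2^d$ sign vectors, sampled uniformly. For any $C$, the normalized vector $y$ is a contraction of $a/\sqrt m$, with $a$ a uniform sign vector.

Expand $\langle W,a^{\otimes3}\rangle$ in orthonormal multilinear monomials. Each coefficient is a sum of at most $3d$ entries of $W$, and different coefficients use disjoint entries. Lemma A.4 gives $\tau\le3d/m^2$. Also $\theta\le3/m$, because $\mathbb E(a^\top v)^4\le3\|v\|^4$.

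Now take $C=nI/(\chi-1)$. Put $\eta=1/\chi$, $\sigma=1-\eta$ and $m=\lceil\sigma d\rceil$, and let $d\to\infty$. After normalization, $C=\eta I$, $\Sigma=\sigma I$ and $\|y\|^2=\kappa\to1$. The fixed point is $G=\gamma I$ with
$$1/\gamma=\eta+\sigma/(1+\kappa\gamma),$$
so $\gamma\to\sqrt\chi$. Since $\varepsilon_*\to0$, Appendix C shows that $\mathbb E[Q]$ and $\bar Q$ are within $o(1)$ of $\sqrt\chi\,I$. Let $Q_{-1}$ be the inverse with draw $1$ deleted. By (15),
$$(1+y_1^\top Q_{-1}y_1)^{-1}\to x:=(1+\sqrt\chi)^{-1}\quad\text{in probability}.$$

We find the level weights of $f=Qu$ by comparing two overlapping samples, as in analyses of subsampled ensembles (Patil et al., 2023). Form $Q'$ by keeping each draw independently with probability $t\in[0,1]$ and redrawing it otherwise. For a unit vector $u$,
$$\psi_d(t):=\sum_jt^j\|f_j\|^2=\mathbb E[u^\top QQ'u]=\frac1d\,\mathbb E\operatorname{tr}(QQ').$$
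The last equality holds because $\mathbb E[QQ']$ commutes with all signed permutations. From $\hat HQQ'=Q'$ we get
$$\frac1d\,\mathbb E\operatorname{tr}Q'=\eta\,\psi_d(t)+\frac md\,\mathbb E[y_1^\top QQ'y_1].$$

According to whether draw $1$ is kept or redrawn, $y_1^\top QQ'y_1$ equals
$$\frac{y_1^\top Q_{-1}Q'_{-1}y_1}{(1+y_1^\top Q_{-1}y_1)(1+y_1^\top Q'_{-1}y_1)}\qquad\text{or}\qquad\frac{y_1^\top Q_{-1}Q'y_1}{1+y_1^\top Q_{-1}y_1}.$$
In each case the numerator is bounded by $\kappa\chi^2$, and the matrix in it is independent of $y_1$. Deleting or changing one draw alters $\operatorname{tr}(QQ')$ by $O(\chi^2)$. So the numerator has conditional mean $\frac\sigma m(d\,\psi_d(t)+O(\chi^2))$ in both cases. Therefore
$$\sqrt\chi=\psi_d(t)\big[\eta+\sigma(tx^2+(1-t)x)\big]+o(1)=\psi_d(t)\,\frac{1-qt}{\sqrt\chi}+o(1).$$

Thus $\psi_d(t)\to\chi/(1-qt)$ on $[0,1]$. The coefficients of $\psi_d$ are nonnegative with sum at most $\chi^2$, so they converge as well: $\|f_j\|^2\to\chi q^j$. Finally, (6) and $M\succeq\eta I$ give
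$$u^\top(\mathbb E[Q]-G_k)u\ge\eta\|f_{k+1}\|^2\to q^{k+1}. \qquad∎$$

### E.2 Proof of Part (b)

Use the notation of Appendix B.2 with $l=k$. For fixed $k$, the inverses of $M_k$ and $M_{[j,k]}$ are $I+O_k(\sqrt\kappa)$. Induction on (10) gives
$$r=(-1)^k\mathsf B^{k+1}u+O_k(\kappa^{k/2+1}).$$
Since $r$ lies at level $k+1$, we also have $\|M_J^{-1}r-r\|\le2\|\Delta_Jr\|=O_k(\sqrt\kappa)\|r\|$. Combining (12) with $\|\mathbb E_\zeta[Q]-G_J\|\le e^{-c/\kappa}$, we get, uniformly in unit vectors $u$,
$$u^\top(\mathbb E_\zeta[Q]-G_k)u=\|\mathsf B^{k+1}u\|^2+o(\kappa^{k+1}).$$
Lemma A.3 gives $\|\mathsf B^{k+1}u\|^2\le(k+1)!\,\kappa^{k+1}$, which is the upper bound.

For $A=I_d$ and uniform sampling, $X_se_1=\xi_se_1$, where the $\xi_s$ are independent and centered with variance $(1-1/d)\kappa/m$. Hence $\mathsf B^{k+1}e_1=(k+1)!\sum_{|\mathcal I|=k+1}\prod_{s\in\mathcal I}\xi_s\,e_1$. Its squared norm is
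$$((k+1)!)^2\binom m{k+1}\Big(\frac{(1-1/d)\kappa}m\Big)^{k+1}=(1+o(1))\,(k+1)!\,\kappa^{k+1}. \qquad∎$$

## F Proofs of Corollaries 3.7 and 4.1

*Proof of Corollary 3.7.* Let $\check A=F^{1/2}A$ and $\check H=\check A^\top\check A+C$. Since $I_n\preceq F\preceq(1+2\kappa)I_n$, we have $I\preceq\check H\preceq(1+2\kappa)I$. The normalized sample vectors of $\check A$ are $\sqrt{F_{i_si_s}}\,\check H^{-1/2}y_s$. So passing from $A$ to $\check A$ increases $\kappa,d_{\rm eff},\tau,\theta$ by at most constant factors, where for $\tau$ we use Lemma A.4.

For $\check A$, the matrix $D=F^{-1}$ solves (1) with $G=I$, because $(1+F_{ii}\ell_i/(m\pi_i))^{-1}=F_{ii}^{-1}$. Let $\check\zeta$ be the event $\zeta$ for $\check A$. Theorem 3.4(a) and Lemma A.1, applied to $\check A$, give the result. ∎

*Proof of Corollary 4.1.* Let $e=\beta_t-\beta^*$. The new error is the average of the $N$ vectors $(I-\check Q_{t,j})e$, and these remain independent under the conditioning. By Corollary 3.7, each has a mean of norm at most $K\varepsilon_*\|e\|$.

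On $\check\zeta$ we have $\|(I-\check Q)e\|\le2\|(A^\top\check S^\top\check SA+C-I)e\|$. By (5) and $\|\check H-I\|\le2\kappa$, the conditional second moment of the right side is at most $K\kappa\|e\|^2$. The bias–variance decomposition of the average completes the proof. ∎
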